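\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumptions}{Assumptions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}_{\varepsilon}}
\newcommand{\gen}{\mathcal{E}_{\textnormal{gen-err}}(\mathcal{S}_n)}
\newcommand{\gap}{\mathcal{E}_{\textnormal{gap}}}
\DeclareMathOperator{\sd}{sd}

\title{A Short Proof of the Mutual Information Bound\\ for Variational Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational classifier predicts a label from a random representation of its input. Vera, Rey Vega and Piantanida bounded the cross-entropy generalization error of such a classifier in terms of the mutual information between input and representation. Their argument quantizes the input space and follows the fluctuations of several empirical entropies. We prove their theorem by estimating one variance and applying Bernstein's inequality on a finite net. The same argument removes the quantization terms and a factor $\log n$ from the bound, and it replaces the information about the input by the smaller information about the label. We also show that the original statement needs a normalization of one of its constants, and we determine exactly which normalization is required.
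\end{abstract}

\section{Introduction}

Classifiers with a stochastic encoder are often trained with a penalty on the mutual information $\I(U;X)$ between the representation $U$ and the input $X$. One way to justify such a penalty is to exhibit it in an upper bound on the generalization error. Theorem~1 of \citet{VRP23} does this for the cross-entropy loss: for $n$ training samples, the leading term of their bound is proportional to $\sqrt{\I(U;X)}\,\log(n)/\sqrt n$. The purpose of this paper is to give an elementary proof of that theorem.

\subsection{Our Contributions}

The proof rests on the following estimate, stated precisely in Lemma~\ref{lem:var}:
\begin{equation}\label{eq:informal}
\text{standard deviation of the loss}\;\le\;\text{label term}+\sqrt{(2+\Lambda)\,\I(U;Y)}+\text{decoder term},
\end{equation}
where $e^{-\Lambda}$ is the probability of the rarest label. Once the label and decoder terms are removed, what is left of the loss is an average of the information density of $(U,Y)$. This density is at most $\Lambda$, and so its second moment is controlled by its mean $\I(U;Y)$.

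Bernstein's inequality turns \eqref{eq:informal} into an explicit generalization bound (Theorem~\ref{thm:new}). A term-by-term comparison then gives the theorem of \citet{VRP23}, with their constants and an explicit remainder (Theorem~\ref{thm:vrp}). Appendix~\ref{app:proof} contains the whole argument.

One point of the original statement needs care. Its constant $\mathrm C_\delta$ contains $\log(4\pi eS)$, where $S$ is any upper bound on the second moments of the encoder. The original proof treats this logarithm as nonnegative, and for small $S$ the printed bound can be negative, hence false. Our proof covers all $S$ with $4\pi eS\ge1$. More precisely, for a given label distribution and latent dimension, it covers every $S$ for which the statement is valid (Section~\ref{sec:S}).

\subsection{Related Literature}

Finite-sample guarantees for the information bottleneck were obtained by \citet{SST10}, who studied plug-in estimates of mutual information on finite alphabets. \citet{VPR18} treated the cross-entropy gap on finite alphabets. \citet{VPR19} allowed continuous inputs for a fixed classifier, using partitions in the manner of \citet{XM12}. The theorem of \citet{VRP23} extends this line of work to learned classifiers. Its proof takes eleven lemmas, which cover quantization, perturbation of differential entropies, concentration of empirical distributions and a passage to mutual information through Pinsker's inequality. We know of no other proof. We keep two of its ideas: the net of the loss class, and the separation of the decoder term $T^\theta$.

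Different bounds for representation learning are due to \citet{KDJH23}, in terms of $\I(U;X|Y)$ and the information that the encoder holds about the sample, and to \citet{SZK23}, in terms of description length. The latter authors also review the criticism that, in the earlier finite-alphabet bound, the constant term dominates the information term.

The tools we use come from density estimation. Comparisons between the moments of a log-likelihood ratio and the Kullback--Leibler or Hellinger divergence are classical when the ratio is bounded, as is their use with Bernstein's inequality. See \citet{BS91}, \citet{YB98} and \citet{BM98}, and \citet{Kaji26} for a recent account. Lemma~\ref{lem:moment} is an inequality of this kind. We prove it, but claim no novelty for it. Our contribution is to apply it to the pair $(U,Y)$, whose likelihood ratio is bounded for every encoder.

Section~\ref{sec:def} fixes the model and Section~\ref{sec:main} states the bounds. Section~\ref{sec:assess} examines two of the constants in the assumptions, and Section~\ref{sec:end} concludes. Nothing in Section~\ref{sec:assess} is needed for the proofs in Appendix~\ref{app:proof}.

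\subsubsection*{Notation and Conventions}

Logarithms are natural, and $\sd(W)$ is the standard deviation of $W$. The following abbreviations recur.
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$p_{\min}=\min_y P_Y(y)$, \ $\Lambda=\log(1/p_{\min})$ & Probability and self-information of the rarest label\\
$\sigma=\sd(\log P_Y(Y))$ & Label term\\
$\tau_\theta=\sqrt{\E[T^\theta(X,Y)^2]}$ & Decoder term\\
$M=\sup_{\theta,x,y}\ell_\theta(x,y)$ & Range of the loss\\
$n_0=\exp\sqrt{2+\Lambda}$ & Sample size at which $\log n=\sqrt{2+\Lambda}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Definitions}\label{sec:def}

\subsection{The Learning Model}

Let $(X,Y)\sim p_{XY}$ take values in $\mathcal X\times\Y$, with $\mathcal X\subset\mathbb R^{d_x}$ and $\Y$ finite. A parameter $\theta\in\Theta$ specifies an encoder $q^\theta_{U|X}$, with values in $\mathcal U\subseteq\mathbb R^{d_u}$, and a decoder $Q^\theta_{\widehat Y|U}$. Given $(X,Y)$, the representation $U^\theta$ is drawn from $q^\theta_{U|X}(\cdot|X)$. The data processing inequality \citep{CT06} therefore gives
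\begin{equation}\label{eq:dpi}
\I(U^\theta;Y)\le\I(U^\theta;X).
\end{equation}
Write $Q^\theta_{Y|U}$ for the true conditional law of $Y$ given $U^\theta$. The loss of the model and the loss of this ideal decoder are
\[
\ell_\theta(x,y)=\E\big[-\log Q^\theta_{\widehat Y|U}(y|U^\theta)\,\big|\,X=x\big],\qquad
\tilde\ell_\theta(x,y)=\E\big[-\log Q^\theta_{Y|U}(y|U^\theta)\,\big|\,X=x\big],
\]
and their difference is $T^\theta=\ell_\theta-\tilde\ell_\theta$.

The training set $\mathcal S_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)$. For fixed $\theta$, put
\[
\gap(\theta)=\Big|\E[\ell_\theta(X,Y)]-\frac1n\sum_{i=1}^n\ell_\theta(X_i,Y_i)\Big|.
\]
The generalization error $\gen$ is the expected risk minus the empirical risk, both evaluated at the empirical risk minimizer $\widehat\theta_n$. Thus $|\gen|=\gap(\widehat\theta_n)$. Everything below holds equally for any other measurable choice of $\widehat\theta_n\in\Theta$.

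\subsection{Connections with Related Results}

The bound of \citet{VRP23} involves some further quantities, which we recall in order to state it. Its constants are
\begin{gather*}
\mathrm B_\delta=1+\sqrt{\log\frac{|\Y|+4}{\delta}},\qquad
\mathrm A_\delta=\sqrt2\,\mathrm B_\delta,\qquad
\mathrm D_\delta=\sqrt{\frac{|\Y|+4}{\delta}},\\
\mathrm C_\delta=\kappa\,\mathrm B_\delta,\qquad\text{where}\quad
\kappa=\sqrt{|\Y|}\,\log\frac{(4\pi eS)^{d_u/2}}{p_{\min}},
\end{gather*}
and $S$ is the moment bound in Assumptions~\ref{ass} below.

A partition family $\K$ assigns to each label $y$ a partition of $\mathcal X$ into $K$ connected cells $\K_k^{(y)}$ of positive volume, with centroids $x^{(k,y)}$. Define $\ell^D_\theta$ like $\tilde\ell_\theta$, but compute the ideal decoder after moving $X$ to the centroid of its cell in the partition for $Y$. Set
\begin{gather*}
\epsilon(\K)=\sup_{\theta,k,y}\ \sup_{x\in\K_k^{(y)}}\big|\tilde\ell_\theta(x,y)-\ell^D_\theta(x^{(k,y)},y)\big|,\qquad
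r(\K)=\frac1{\min_{k,y}P_X(\K_k^{(y)})},\\
g^\theta(\beta)=\sup_{x,z\in\mathcal X}\Big(\int_{\mathcal U}q^\theta_{U|X}(u|x)\,q^\theta_{U|X}(u|z)^{-\frac{2\beta}{1+\beta}}\,du\Big)^{1/2},\\
G^\theta_\delta(\K)=\inf_{\beta>0}\frac{2e^{-1}g^\theta(\beta)(1+\beta)}{\beta}\Big[\sqrt2\,r(\K)\,\mathrm B_\delta\sqrt{\I(U^\theta;X)}\Big]^{\frac1{1+\beta}}.
\end{gather*}
All that we shall use about these quantities is that
\begin{equation}\label{eq:trivial}
\epsilon(\K)\ge0,\qquad r(\K)\ge1,\qquad G^\theta_\delta(\K)\ge0.
\end{equation}

\section{Information-Theoretic Bounds on the Generalization Error}\label{sec:main}

We work under the hypotheses of \citet{VRP23}.

\begin{assumptions}\label{ass}\leavevmode
\begin{enumerate}
\item The set $\mathcal X$ is compact and is the support of $p_X$. The set $\Y$ is finite, and $p_{\min}>0$.
\item The encoder densities are continuous in $x$. There are constants $S<\infty$ and $c>0$ such that $\E[(U^\theta_j)^2|X=x]\le S$ and $Q^\theta_{\widehat Y|U}(y|u)>c$ for all $\theta,j,x,u,y$.
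\item The class $\{\ell_\theta:\theta\in\Theta\}$ is totally bounded in the supremum norm.
\end{enumerate}
\end{assumptions}

Item 2 gives $0\le\ell_\theta\le M\le\log(1/c)$. Using item 3, fix for each $\varepsilon>0$ any finite nonrandom set $\F\subset\Theta$ such that every $\ell_\theta$ is uniformly within $\varepsilon$ of some $\ell_{\theta'}$ with $\theta'\in\F$.

\begin{thm}[Variance form of the bound]\label{thm:new}
Under Assumptions~\ref{ass}, for all $n\ge1$ and $\delta\in(0,1)$,
\[
\mathbb P\left(|\gen|\le\inf_{\varepsilon>0}\Big\{\max_{\theta\in\F}\,b\Big(\theta,\frac{\delta}{|\F|}\Big)+2\varepsilon\Big\}\right)\ge1-\delta,
\]
where
\begin{equation}\label{eq:b}
b(\theta,\delta)=\Big(\sigma+\sqrt{(2+\Lambda)\,\I(U^\theta;Y)}+\tau_\theta\Big)\sqrt{\frac{2\log(2/\delta)}{n}}+\frac{M\log(2/\delta)}{3n}.
\end{equation}
\end{thm}

\begin{thm}[Main result of \citealp{VRP23}]\label{thm:vrp}
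Let Assumptions~\ref{ass} hold, with $4\pi eS\ge1$ or, more generally, with $\kappa\ge\sqrt2\,\sigma$. For all $n\ge1$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:vrp}
\mathbb P\left(|\gen|\le\inf_{\varepsilon>0}\Big\{\max_{\theta\in\F}\,\mathcal B\Big(\theta,\frac{\delta}{|\F|}\Big)+2\varepsilon\Big\}\right)\ge1-\delta,
\end{equation}
where
\begin{equation}\label{eq:B}
\mathcal B(\theta,\delta)=\inf_{\K}\Big\{2\epsilon(\K)+r(\K)\mathrm A_\delta\sqrt{\I(U^\theta;X)}\,\frac{\log n}{\sqrt n}+\frac{G^\theta_\delta(\K)}{\sqrt n}\Big\}
+\frac{\mathrm C_\delta+\mathrm D_\delta\tau_\theta}{\sqrt n}+R_n(\delta)
\end{equation}
and $R_n(\delta)=M\big(n_0+\log(2/\delta)\big)/n$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:proof}. We comment on their terms.
\begin{itemize}
\item $R_n(\delta)$. The original statement has an unspecified $\mathcal O(\log(n)/n)$ here. Our remainder is $\mathcal O(1/n)$ and does not depend on $\theta$ or $\K$. The constant $n_0$ is modest: it is below $20$ whenever $p_{\min}\ge10^{-3}$.
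\item $\I(U^\theta;Y)$. This is at most $\min\{\I(U^\theta;X),\log|\Y|\}$. Hence Theorem~\ref{thm:new} stays finite even when $\I(U^\theta;X)=\infty$.
\item $\sigma$. This takes the place of $\mathrm C_\delta$. It depends on neither $d_u$ nor $S$, and it vanishes for balanced classes.
\item $\tau_\theta$. After the union bound, its coefficient grows like $\sqrt{|\F|/\delta}$ in Theorem~\ref{thm:vrp}, but only like $\sqrt{\log(2|\F|/\delta)}$ in Theorem~\ref{thm:new}.
\end{itemize}

\section{Assessing the Assumptions in Theorem~\ref{thm:vrp}}\label{sec:assess}

\subsection{About the Moment Bound $S$}\label{sec:S}

The condition $4\pi eS\ge1$ excludes no model, because $S$ is an upper bound and may be increased. It is implicit in the last lemma of Appendix~C of \citet{VRP23}, where $\log(4\pi eS)$ serves as the square root of $\log^2(4\pi eS)$. The next result shows that our weaker condition $\kappa\ge\sqrt2\,\sigma$ cannot be relaxed.

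\begin{prop}\label{prop:sharp}
Let $P_Y$, $d_u$ and $S>0$ be such that $\kappa<\sqrt2\,\sigma$. There are a model satisfying Assumptions~\ref{ass} with these data, and a $\delta\in(0,1)$, for which \eqref{eq:vrp} fails for all large $n$. This is so for any remainder $R_n(\delta)=\mathcal O(\log(n)/n)$.
\end{prop}

\begin{proof}
Let $X$ be uniform on $[0,1]$ and independent of $Y$. Let $\Theta$ be a single point, with encoder $\mathcal N(0,S\,\mathrm{Id}_{d_u})$ for every $x$ and decoder $P_Y$ for every $u$. The assumptions hold with $c=p_{\min}/2$. The three losses $\ell_\theta$, $\tilde\ell_\theta$, $\ell^D_\theta$ all equal $-\log P_Y(y)$, so $\tau_\theta=\epsilon(\K)=0$. Moreover $\I(U^\theta;X)=0$ and $g^\theta(1/2)<\infty$, so $G^\theta_\delta(\K)=0$. The bound in \eqref{eq:vrp} is therefore $(\kappa\mathrm B_\delta+o(1))/\sqrt n$.

If $\kappa<0$, this is eventually negative. Otherwise $\sigma>0$, and by the central limit theorem the probability that the bound fails tends to $\mathbb P(|N|>\kappa\mathrm B_\delta/\sigma)$, with $N$ standard normal. As $\delta\to0$ we have $\mathrm B_\delta^2\sim\log(1/\delta)$, so this limit is $\delta^{\kappa^2/(2\sigma^2)+o(1)}$. It exceeds $\delta$ for small $\delta$, since $\kappa^2<2\sigma^2$.
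\end{proof}

For example, two equally likely labels with $d_u=1$ and $S=10^{-3}$ give $\kappa<0$. Theorem~\ref{thm:new} does not involve $S$ and remains valid in all such cases.

\subsection{About the Decoder Bound $c$}

The constant $c$ enters Theorem~\ref{thm:vrp} only through $M$ in the remainder. Even this dependence can be removed, by treating the three parts of the loss separately. The proof uses the notation and lemmas of Appendix~\ref{app:proof}.

\begin{prop}\label{prop:c}
For $n\ge n_0$, Theorem~\ref{thm:vrp} also holds with $R_n(\delta)=\dfrac{2(1+\Lambda)}{n}\log\dfrac{|\Y|+4}{\delta}$.
\end{prop}

\begin{proof}
Fix $\theta$ and put $t=\log((|\Y|+4)/\delta)$. Let $k\ge2$ be an integer. For $z\le0$ the exponential series gives $|z|^k\le k!\,\psi(z)$. For $0\le z\le\Lambda$, \eqref{eq:scalar} gives $z^k\le(1+\Lambda)^{k-2}(2+\Lambda)\psi(z)$. By Jensen's inequality, $H=\E[Z|X,Y]$ thus satisfies
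\[
\E|H|^k\le\E|Z|^k\le\tfrac{k!}{2}\,(2+\Lambda)\,\I(U^\theta;Y)\,(1+\Lambda)^{k-2}.
\]
In the decomposition \eqref{eq:split}, apply Lemma~\ref{lem:bern} to $-\log P_Y(Y)$ and to $H$, and apply Chebyshev's inequality to $T^\theta$. Outside an event of probability at most $(2+2+1)e^{-t}\le\delta$, we get
\[
\gap(\theta)\le\Big(\sigma+\sqrt{(2+\Lambda)\,\I(U^\theta;Y)}\Big)\sqrt{\frac{2t}{n}}+\frac{\mathrm D_\delta\tau_\theta}{\sqrt n}+\Big(1+\frac{4\Lambda}{3}\Big)\frac tn.
\]
Since $\sqrt t\le\mathrm B_\delta$, the first two inequalities of \eqref{eq:compare} hold for this $t$. The right side is therefore at most $\mathcal B(\theta,\delta)$ with the new remainder. The net argument of Section~\ref{app:net} now applies unchanged.
\end{proof}

\section{Summary and Concluding Remarks}\label{sec:end}

The mutual information bound for variational classifiers is a consequence of Bernstein's inequality, with mutual information serving as a bound on a variance. This also suggests some caution in interpreting it. The quantity $\I(U;X)$ enters only at the last step, through \eqref{eq:dpi}, while the cost of learning the encoder is paid by the covering number $|\F|$. By itself, then, the theorem does not show that discarding label-irrelevant information improves generalization.

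\appendix

\section{Proof of Theorems~\ref{thm:new} and~\ref{thm:vrp}}\label{app:proof}

We bound the variance of the loss, pass to a net, and compare constants.

\subsection{The Variance of the Loss}

\begin{lemma}\label{lem:moment}
Let $\Lambda\ge0$, and let $Z$ be a real random variable with $Z\le\Lambda$ and $\E[e^{-Z}]\le1$. Then $\E[Z^2]\le(2+\Lambda)\,\E[Z]$.
\end{lemma}

\begin{proof}
Let $\psi(z)=e^{-z}-1+z\ge0$. For $z\le0$, the exponential series gives $z^2\le2\psi(z)$. For $z\ge0$,
\[
(2+z)\psi(z)-z^2=(1+e^{-z})\big(z-2\tanh(z/2)\big)\ge0 .
\]
Hence
\begin{equation}\label{eq:scalar}
z^2\le(2+\Lambda)\,\psi(z)\qquad\text{for all } z\le\Lambda.
\end{equation}
The hypotheses make $Z$ integrable and give $\E[\psi(Z)]\le\E[Z]$. Take expectations in \eqref{eq:scalar}.
\end{proof}

\begin{lemma}\label{lem:var}
For every $\theta\in\Theta$,
\[
\sd\big(\ell_\theta(X,Y)\big)\le\sigma+\sqrt{(2+\Lambda)\,\I(U^\theta;Y)}+\tau_\theta .
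\]
\end{lemma}

\begin{proof}
Consider the information density
\[
Z=\log\frac{Q^\theta_{Y|U}(Y|U^\theta)}{P_Y(Y)} .
\]
It is almost surely finite, it is at most $\Lambda$, and its mean is $\I(U^\theta;Y)$. Also
\[
\E[e^{-Z}|U^\theta]=\sum_{y:\,Q^\theta_{Y|U}(y|U^\theta)>0}P_Y(y)\le1 .
\]
So Lemma~\ref{lem:moment} gives $\E[Z^2]\le(2+\Lambda)\,\I(U^\theta;Y)$.

The law of $U^\theta$ given $(X,Y)$ is $q^\theta_{U|X}(\cdot|X)$. Hence $\tilde\ell_\theta(X,Y)=-\log P_Y(Y)-\E[Z|X,Y]$, that is,
\begin{equation}\label{eq:split}
\ell_\theta(X,Y)=-\log P_Y(Y)-\E[Z|X,Y]+T^\theta(X,Y).
\end{equation}
The three terms have standard deviations at most $\sigma$, $\sqrt{\E[Z^2]}$ (by Jensen's inequality) and $\tau_\theta$. The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\subsection{Concentration on a Net: Proof of Theorem~\ref{thm:new}}\label{app:net}

The loss lies in $[0,M]$. For each fixed $\theta$ and each $\delta\in(0,1)$, Lemma~\ref{lem:var} and Bernstein's inequality (Lemma~\ref{lem:bern}, with $t=\log(2/\delta)$) give
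\[
\mathbb P\big(\gap(\theta)>b(\theta,\delta)\big)\le\delta .
\]
Fix $\varepsilon>0$ and use this with $\delta/|\F|$ at each point of $\F$. Replacing $\widehat\theta_n$ by its approximant in $\F$ changes both the expected and the empirical risk by at most $\varepsilon$. By the union bound, with probability at least $1-\delta$,
\[
|\gen|\le a_\varepsilon\coloneqq\max_{\theta\in\F}b\big(\theta,\delta/|\F|\big)+2\varepsilon .
\]
The numbers $a_\varepsilon$ are not random, and the distribution function of $|\gen|$ is right-continuous. So the same statement holds with $\inf_\varepsilon a_\varepsilon$ in place of $a_\varepsilon$. \qed

\subsection{Comparison of Constants: Proof of Theorem~\ref{thm:vrp}}

Since $-\log P_Y(Y)\in[0,\Lambda]$, we have $\sigma\le\Lambda/2$. Thus $4\pi eS\ge1$ implies $\kappa\ge\Lambda\ge\sqrt2\,\sigma$, and it suffices to assume $\kappa\ge\sqrt2\,\sigma$. Every term of \eqref{eq:B} is then nonnegative.

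If $n<n_0$, then $\mathcal B(\theta,\delta)\ge R_n(\delta)\ge M\ge|\gen|$ for all $\theta$ and $\delta$, and \eqref{eq:vrp} is immediate.

Let $n\ge n_0$, so that $\log n\ge\sqrt{2+\Lambda}$. For any $\delta\in(0,1)$, the number $t=\log(2/\delta)$ satisfies $\sqrt t\le\mathrm B_\delta$ and $2t\le4/\delta\le\mathrm D_\delta^2$. Together with \eqref{eq:dpi}, this yields
\begin{equation}\label{eq:compare}
\begin{aligned}
\sigma\sqrt{2t}&\le\mathrm C_\delta, &\qquad
\sqrt{(2+\Lambda)\,\I(U^\theta;Y)}\,\sqrt{2t}&\le\mathrm A_\delta\sqrt{\I(U^\theta;X)}\,\log n,\\
\tau_\theta\sqrt{2t}&\le\mathrm D_\delta\tau_\theta, &
Mt/(3n)&\le R_n(\delta).
\end{aligned}
\end{equation}
By \eqref{eq:trivial}, the infimum over $\K$ in \eqref{eq:B} is at least $\mathrm A_\delta\sqrt{\I(U^\theta;X)}\,\log(n)/\sqrt n$. Hence $b(\theta,\delta)\le\mathcal B(\theta,\delta)$ for all $\theta$ and $\delta$, and Theorem~\ref{thm:new} gives \eqref{eq:vrp}. \qed

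\section{Auxiliary Results}

We quote Bernstein's inequality in the following standard form.

\begin{lemma}[{\citealp[Theorem~2.10]{BLM13}}]\label{lem:bern}
Let $W_1,\dots,W_n$ be independent copies of $W$. Suppose that $v,a\ge0$ and $\E|W|^k\le\frac{k!}{2}\,v\,a^{k-2}$ for all integers $k\ge2$. Then, for all $t>0$,
\[
\mathbb P\left(\Big|\frac1n\sum_{i=1}^nW_i-\E[W]\Big|>\sqrt{\frac{2vt}{n}}+\frac{at}{n}\right)\le2e^{-t}.
\]
In particular, if $W\in[0,M]$, this inequality holds with $v=\sd(W)^2$ and $a=M/3$.
\end{lemma}

The bounded case is the general one applied to $W-\E[W]$, since $3^{k-2}\le k!/2$.

\end{document}
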